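# Convex polynomials of fixed degree that semidefinite programs cannot approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that there exist an even integer $d$ and a constant $\gamma>0$ with the following property. For every large $n$, there is a convex form $F$ of degree $d$ in $n$ variables such that any set lying between $\{F\le 1\}$ and its dilation by $n^{\gamma}$ needs linear matrix inequalities of size greater than $\exp(n^\gamma)$, whatever the number of auxiliary variables. Thus convex polynomial minimization, which is solvable in polynomial time, cannot be modelled by small semidefinite programs even within a polynomial factor. The result applies to the auxiliary problem of tensor methods of order $p\ge d$ with small regularization parameter. For this problem, no semidefinite relaxation of the above size, in which the gradient enters only the objective, can guarantee the optimal value within the factor $n^\gamma/2$. The construction is probabilistic, the degree is very large ($d=2\cdot18^{400}$), and $\gamma$ is very small.

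**Keywords** Convex polynomials · Tensor methods · Semidefinite representability · Sums of squares · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C22 · 90C60

## 1 Introduction

**Motivation** Nesterov [17] showed that a properly regularized Taylor model of a convex function is convex. Hence a step of a tensor method is essentially the minimization of a convex polynomial. He asked whether such polynomials can be handled by algebraic tools, such as sums of squares, or whether they require the general methods of convex optimization. He also asked what happens at high degree.

General methods do solve the problem in polynomial time [21]. On the algebraic side, an sos-convex polynomial has a small semidefinite description [13], and a tensor model acquires this property, or an exact sum-of-squares certificate, after sufficiently strong regularization [1, 7]. There are convex polynomials that are not sos-convex [3], and convex forms that are not sums of squares [4]. However, these examples defeat only particular certificates. They do not exclude other semidefinite descriptions, nor approximate ones. Approximate descriptions matter, since a model that is correct up to a constant factor is often enough for linear convergence, as in Sect. 5 of [17].

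In this paper we exclude approximate descriptions of every kind. For an absolute constant $d$, we construct convex forms $F$ of degree $d$ in $n$ variables such that

$$\{F\le1\}\subseteq K'\subseteq n^{\gamma}\{F\le 1\}$$

is impossible for any set $K'$ with a semidefinite description of size $\exp(n^\gamma)$. Here $\gamma>0$ is absolute. The body $\{F\le 1\}$ is the unit ball of a polynomial norm in the sense of [2].

Lower bounds for general semidefinite descriptions began with hard combinatorial problems [15]. Exponential bounds were obtained recently in [14, 23]. They are also known for the perfect matching polytope [18], which is tractable, but which has polynomial-size linear approximations within every fixed factor $1+\epsilon$. Scheiderer [19] found convex semialgebraic sets with no exact description. The closest analogue of our theorem is in [5], where a small spectrahedron is shown to have no small *polyhedral* approximation within a polynomial factor. We prove a separation of this type one level higher, between semidefinite programs and a single convex polynomial. To our knowledge, no unbounded factor was known for convex polynomials of fixed degree.

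The construction rests on a small difference that can be amplified. In Sect. 2, we show that the sum of the parity checks of length 18 of a random code is almost convex on the cube. In Sect. 3, we show that this property survives a product construction on a $t$-dimensional grid. The resulting convex form detects correlation with codewords by using $18^t$ coordinates at a time. In Sect. 4, we construct pseudo-expectations that hide all checks of length at most 18, so that only configurations of at least $19^t$ coordinates remain visible. For large $t$, the difference between $18^t$ and $19^t$ gives a polynomial gap.

In Sect. 5, we pass from pseudo-expectations to arbitrary semidefinite descriptions. Transfers of this kind go back to [15], and exponential versions are the subject of [14, 23]. We claim no priority for this step, but we prove the version that we need. The main result is in Sect. 6, and Sect. 7 discusses its limitations.

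**Notations and generalities** A set $K'\subseteq\mathbb R^n$ has a *semidefinite description of size $s$* if it is an affine image of a set $\{w\in\mathbb R^k:\ \mathcal L(w)\succeq0\}$. Here $k$ is arbitrary, and $\mathcal L$ is an affine map into symmetric $s\times s$ matrices. Several inequalities are combined into one block-diagonal inequality. Intersection with an affine subspace does not increase the size.

We write $[N]=\{1,\dots,N\}$, and $\operatorname{avg}$ for the uniform average over a finite set. For a vector $z$ and a set of indices $S$, let

$$z^S=\prod_{i\in S}z_i,\qquad |z|_S^2=\sum_{i\in S}z_i^2,\qquad |z|_{\rm av}^2=\operatorname{avg}_i z_i^2 .$$

The second directional derivative is denoted by $D^2f(z)[u]^2$, and the entrywise product by $y\circ z$. Sets are added modulo two. The Frobenius norm is $|\cdot|_{\rm F}$. The letters $c,C$ denote positive absolute constants, and $N$ is always sufficiently large.

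## 2 Almost convex polynomials from random codes

Let $N=2^m$ and $G=\mathbb F_2^{15m}$, so that $|G|=N^{15}$. Choose *labels* $a_1,\dots,a_N\in G$ independently and uniformly, and put $a(S)=\sum_{i\in S}a_i$. If the sets $S_1,\dots,S_k$ are linearly independent over $\mathbb F_2$, then $a(S_1),\dots,a(S_k)$ are independent and uniform.

A nonempty set $S$ with $a(S)=0$ is called a *check*. It is *short* if $|S|\le18$. Let $H$ be the family of checks of size exactly 18. Denote

$$\Lambda=4(324m)^{18}=N^{o(1)},\qquad k_0=\tfrac1{18}N^{1/36}.$$

**Lemma 1** *With probability $1-o(1)$, the following statements hold.*

1. $|H|\ge N^3/(2\cdot18!)$.
2. *For every $g\in G$, at most $\Lambda$ sets $J$ of size 15 satisfy $a(J)=g$.*
3. *The sum of any $k\le k_0$ distinct short checks has at least $10k$ elements.*

*Proof* The events $a(S)=0$ for distinct nonempty $S$ are pairwise independent. So the first statement follows from Chebyshev's inequality.

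Let $\nu_g$ be the number of sets in the second statement, and let $q=18m$. To bound $\mathbb E\nu_g^q$, consider a sequence of $q$ sets of size 15 that has rank $j$. There are at most $2^q$ choices for the positions of a basis. There are at most $N^{15j}$ choices for the basis itself, and all its sums equal $g$ with probability $N^{-15j}$. Each remaining set lies in the union of the basis. Hence

$$\mathbb E\nu_g^q\le 2^q(18q)^{18q}=(\Lambda/2)^q .$$

Thus $\nu_g>\Lambda$ has probability at most $N^{-18}$, and we take the union over $g$.

Finally, for $k\le k_0$, the expected number of families of $k$ linearly independent short checks that cover at most $14k$ points is at most

$$N^{14k}(18k)^{18k}N^{-15k}\le N^{-k/2}.$$

So with probability $1-o(1)$ there are no such families. Then any $k\le k_0$ independent short checks cover at least $2\cdot14k-18k=10k$ points exactly once, and these points belong to their sum.

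It remains to see that any $k\le k_0$ distinct short checks are independent. In a minimal dependent family, one check would be the sum of at least two independent checks. It would have at least 20 elements, which is impossible. □

By the second statement, at most $\Lambda N$ sets of size 16 have a given sum, and at most $\Lambda$ of them contain a given point. Similarly, each point lies in at most $\Lambda N^2$ members of $H$. Therefore

$$\operatorname{Prob}_{e\in H}(i\in e)\le C\Lambda/N,\qquad i\in[N]. \tag{2.1}$$

Define the form

$$W(v)=\operatorname{avg}_{e\in H}v^e,\qquad v\in\mathbb R^N.$$

**Lemma 2** *With probability $1-o(1)$,*

$$D^2W(v)[u]^2\ge-N^{-1/700}|u|_{\rm av}^2\qquad\text{for all } v\in[-1,1]^N,\ u\in\mathbb R^N. \tag{2.2}$$

There are too many points $v$ for a direct union bound. We reduce their number by sampling, an idea that comes from the transference arguments of [8].

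*Proof* Put $\tau=N^{-1/300}$ and $\theta=\tau^{13}$. For a function $\varphi$ on $G$ and a character $\chi$, let $\hat\varphi(\chi)=\operatorname{avg}_g\varphi(g)\chi(g)$.

For $I\subseteq[N]$ with $|I|\le2\theta N$ and for $v\in\{\pm1\}^I$, let $\varphi_{I,v}(g)$ be the projection onto $[-\Lambda,\Lambda]$ of the number

$$\frac1{N\theta^{16}}\sum\{v^J:\ J\subseteq I,\ |J|=16,\ a(J)=g\}. \tag{2.3}$$

Let $\psi=\psi_{I,v}$ be obtained from $\varphi_{I,v}$ by deleting all Fourier terms whose coefficients exceed $\tau$. By Parseval's identity, $|\psi|\le2\Lambda^2/\tau$. Consider the matrix

$$\Psi=\big(\psi(a_i+a_j)\big)_{i,j\notin I}.$$

The function $\psi$ depends only on the labels in $I$. Condition on these labels. In the expansion of $\operatorname{tr}\Psi^4$, every term with four distinct indices has mean $\sum_\chi\hat\psi(\chi)^4$. The other terms contribute $O(\Lambda^8\tau^{-4}/N)$ to $N^{-4}\operatorname{tr}\Psi^4$. A change of one label changes $N^{-4}\operatorname{tr}\Psi^4$ by an amount of the same order. By McDiarmid's inequality, the bound

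$$N^{-4}\operatorname{tr}\Psi^4\le\sum_\chi\hat\psi(\chi)^4+\tau^2 \tag{2.4}$$

fails with probability at most $\exp(-c\tau^{12}\Lambda^{-16}N)$. The number of pairs $(I,v)$ is $\exp(O(\tau^{13}N\ln N))$. Hence, with probability $1-o(1)$, inequality (2.4) holds for all of them. Fix labels for which this is true and Lemma 1 holds.

The left-hand side of (2.2) is multilinear in $v$, so we may assume $v\in\{\pm1\}^N$. Let

$$\varphi_v(g)=\frac1N\sum\{v^J:\ |J|=16,\ a(J)=g\}.$$

Then $|\varphi_v|\le\Lambda$. Moreover, $N^{16}\hat\varphi_v(\chi)$ is the elementary symmetric polynomial of degree 16 in the signs $v_i\chi(a_i)$. Multiplied by $16!$, it differs from $(\sum_iv_i\chi(a_i))^{16}\ge0$ by at most $120N^{15}$. Therefore

$$\hat\varphi_v(\chi)\ge-1/N. \tag{2.5}$$

Now include each point in $I$ independently with probability $\theta$. For every $g$, the number (2.3) has mean $\varphi_v(g)$. At most $16\Lambda^2N$ pairs of its sets $J$ intersect, so its variance is at most $16\Lambda^2\theta^{-16}/N=o(\tau^2)$. Projection onto $[-\Lambda,\Lambda]$ does not increase the distance to $\varphi_v(g)$. By Markov's inequality, there is a set $I$ with $|I|\le2\theta N$ such that

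$$\operatorname{avg}_g(\varphi_{I,v}-\varphi_v)^2(g)\le\tau^2/4,\qquad \operatorname{avg}_{i,j}(\varphi_{I,v}-\varphi_v)^2(a_i+a_j)\le\tau^2. \tag{2.6}$$

By (2.5) and the first of these inequalities, all Fourier coefficients of $\varphi_{I,v}$ are at least $-\tau$. Thus $|\hat\psi|\le\tau$ and $\sum\hat\psi^4\le\tau^2\Lambda^2$. By (2.4), the spectral norm of $\Psi$ is at most $2N\sqrt{\tau\Lambda}$.

The deleted Fourier terms have positive coefficients, so they contribute a positive semidefinite matrix. The rows and columns indexed by $I$ contribute at most $2\Lambda\sqrt\theta N$ in Frobenius norm. Together with the second inequality in (2.6), this gives

$$\lambda_{\min}\big(\varphi_v(a_i+a_j)\big)_{i,j\in[N]}\ge-N\big(2\sqrt{\tau\Lambda}+2\Lambda\sqrt\theta+\tau\big)=-N^{1-1/600+o(1)}.$$

Finally, the matrix $|H|\nabla^2W(v)$ has zero diagonal. Its off-diagonal entry $(i,j)$ differs from $N\varphi_v(a_i+a_j)$ only by the sets $J$ that contain $i$ or $j$, that is, by at most $2\Lambda$. So the two matrices differ by at most $3\Lambda N$ in spectral norm. Since $|H|\ge cN^3$, we get (2.2). □

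From now on, we fix labels satisfying Lemmas 1 and 2.

## 3 Convex forms on the grid

Let $t=400$, $n=N^t$ and $R=18^t$. We index the coordinates of $\mathbb R^n$ by the *cells* $\alpha\in[N]^t$. A *box* is a set $\beta=e_1\times\dots\times e_t$ with all $e_j\in H$. It has $R$ cells. Define

$$P(z)=\operatorname{avg}_\beta z^\beta.$$

This is a sparse analogue of the Gowers box norms and of the norms associated with complete bipartite graphs [12]. Denote $\delta=N^{-1/900}$.

**Lemma 3** *For all $z\in[-1,1]^n$ and $u\in\mathbb R^n$, we have $D^2P(z)[u]^2\ge-\delta|u|^2_{\rm av}$.*

*Proof* We have

$$D^2P(z)[u]^2=\operatorname{avg}_\beta\sum_{\alpha\ne\alpha'\in\beta}u_\alpha u_{\alpha'}z^{\beta\setminus\{\alpha,\alpha'\}}. \tag{3.1}$$

Group the pairs according to the first coordinate $j$ in which $\alpha$ and $\alpha'$ differ, and according to their common prefix $\pi\in e_1\times\dots\times e_{j-1}$.

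Fix $j$, $\pi$, and all factors of $\beta$ except $e_j$. For $i\in[N]$, let $\beta_i$ be the product in which $e_j$ is replaced by $\{i\}$. Put

$$v_i=z^{\beta_i},\qquad w_i=\sum_{\alpha\in\beta_i\text{ with prefix }\pi}u_\alpha z^{\beta_i\setminus\{\alpha\}}.$$

The vectors $v$ and $w$ do not depend on $e_j$, and $|v_i|\le1$. The sum of the terms in our group, averaged over $e_j$, equals

$$\operatorname{avg}_{e\in H}\sum_{i\ne i'\in e}w_iw_{i'}v^{e\setminus\{i,i'\}}=D^2W(v)[w]^2\overset{(2.2)}{\ge}-N^{-1/700}|w|_{\rm av}^2.$$

By the Cauchy–Schwarz inequality, the sum of $w_i^2$ over all prefixes is at most $R|u|^2_{\beta_i}$. Averaging over $i$ and over the other $t-1$ factors, and using (2.1), we obtain

$$D^2P(z)[u]^2\ge-tR(C\Lambda)^{t-1}N^{-1/700}|u|_{\rm av}^2\ge-\delta|u|_{\rm av}^2.\qquad\square$$

We now remove both the restriction to the cube and the error term. Let $\eta$ be a power of two with $2\delta^{1/3}\le\eta\le4\delta^{1/3}$. Define

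$$Q(z)=\operatorname{avg}_{\beta,\beta',\alpha}\big(|z|_\beta^2+|z|_{\beta'}^2+z_\alpha^2\big)^R,\qquad F(z)=P(z)^2+\eta\, Q(z), \tag{3.2}$$

where the boxes $\beta,\beta'$ and the cell $\alpha$ are independent and uniform. Then $F$ is a positive definite form of degree $d=2R$.

**Theorem 1** *The form $F$ is convex on $\mathbb R^n$.*

*Proof* Since $Q$ is convex, the only issue is the term $2P\,D^2P$ in $D^2(P^2)$. If $z$ vanishes on all boxes, this term is zero. Otherwise, by homogeneity we may assume $\operatorname{avg}_\beta|z|_\beta^{2R-2}=1$. Denote

$$\mathcal N(u)=|u|_{\rm av}^2+\operatorname{avg}_\beta\big(1+|z|_\beta^{2R-2}\big)|u|_\beta^2.$$

Differentiating (3.2) and dropping nonnegative terms, we get $D^2Q(z)[u]^2\ge2R\,\mathcal N(u)$. From the definition of $P$ and from (3.1), we also have

$$|P(z)|\le1,\qquad |D^2P(z)[u]^2|\le R\,\mathcal N(u). \tag{3.3}$$

Let $T=\delta^{-1/(2R)}$. Obtain $z'$ from $z$ by replacing with zero all entries of modulus greater than $T$. This affects only the boxes with $|z|_\beta>T$. By Lemma 3 and homogeneity, $D^2P(z')[u]^2\ge-\delta T^{R-2}|u|^2_{\rm av}$. Hence

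$$D^2P(z)[u]^2\ge-\delta T^{R-2}|u|_{\rm av}^2-RT^{-R}\operatorname{avg}_\beta|z|_\beta^{2R-2}|u|_\beta^2\ge-R\delta^{1/2}\mathcal N(u). \tag{3.4}$$

By Euler's identity, $R(R-1)P(z')=D^2P(z')[z']^2\ge-\delta T^R$. Also, $|P(z)-P(z')|\le T^{2-R}$. Therefore

$$P(z)\ge-\delta T^R-T^{2-R}\ge-2\delta^{1/3}. \tag{3.5}$$

If $P(z)\ge0$, we combine (3.4) with the first inequality in (3.3). If $P(z)<0$, we combine (3.5) with the second. In both cases,

$$2P(z)\,D^2P(z)[u]^2\ge-4R\delta^{1/3}\mathcal N(u)\ge-\eta\,D^2Q(z)[u]^2.\qquad\square$$

Thus $\|z\|=F(z)^{1/d}$ is a norm. Let $x$ be uniform on $\{\pm1\}^n$. Distinct boxes give orthogonal monomials, so $\mathbb E P(x)^2=|H|^{-t}$. Also, $Q(x)=(2R+1)^R$. Consequently,

$$\mathbb E\|x\|\le\big(\mathbb EF(x)\big)^{1/d}\le C\,N^{-1/(5400R)}. \tag{3.6}$$

The norm is much larger on the following sign vectors. By a *line* we mean an axis-parallel line of the grid, identified with $[N]$. Let $\ell_j(\alpha)$ be the line through $\alpha$ in direction $j$. For every line $\ell$, choose an independent uniform character $\chi_\ell$ of $G$, and put

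$$y_\alpha=\prod_{j=1}^t\chi_{\ell_j(\alpha)}(a_{\alpha_j}). \tag{3.7}$$

Call a set of cells $S$ *closed* if every line that meets $S$ meets it in a check. Then $y^S=1$ identically if $S$ is closed, and $\mathbb Ey^S=0$ otherwise. Boxes are closed. Hence $P(y)=1$, and

$$\|y\|\ge1. \tag{3.8}$$

## 4 Hiding the codewords

By convexity, (3.6) and (3.8), there is no joint distribution of $x$ and $y$ for which $\mathbb E(x\mid y)=\rho y$ with $\rho>CN^{-1/(5400R)}$. In this section, we show that such a distribution does exist as far as squares of polynomials of low degree can tell. Denote

$$\kappa=19^{1-t},\qquad D=\lfloor N^\kappa/4\rfloor.$$

Call a nonempty set of cells a *core* if every line that meets it contains at least 19 of its cells.

**Lemma 4** *There is a random set of cells $Z$ that never contains a core of size at most $4D$, and that contains every cell with the same probability $\rho_0\ge\frac12N^{-3t\kappa}$.*

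*Proof* By induction on $j$, a core in a grid of dimension $j$ has at least $19^j$ cells. A nonempty section of a core by a coordinate hyperplane is a core of dimension $t-1$. So on a core of size $k$, each coordinate takes at most $\kappa k$ values.

For $k\le4D\le N^\kappa$, the number of cores of size $k$ is therefore at most

$$N^{t\kappa k}\cdot k^{tk}\le N^{2t\kappa k}.$$

Keep each cell independently with probability $N^{-3t\kappa}$. With probability $1-o(1)$, the resulting set contains no such core and has at least half of its expected size. Fix such a set, and shift each coordinate by an independent uniform cyclic shift. □

**Theorem 2** *For every value of the random vector $y$ in (3.7), there is a linear functional $\tilde{\mathbb E}_y$ on the polynomials of degree at most $4D$ on $\{\pm1\}^n$ with the following properties.*

1. $\tilde{\mathbb E}_y1=1$, *and* $\tilde{\mathbb E}_yq^2\ge0$ *if* $\deg q\le2D$.
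2. $\mathbb E_y\tilde{\mathbb E}_yq=\mathbb Eq(x)$ *if* $\deg q\le4D$, *where $x$ is uniform.*
3. $\tilde{\mathbb E}_yx=\rho y$, *where* $\rho=2^{-t}\rho_0$.

*Proof* We start from the construction of Grigoriev and Schoenebeck [11, 20]. Introduce a sign variable $\sigma_{\ell,\alpha}$ for each line $\ell$ and each cell $\alpha\in\ell$. Every short check $e$ on every line gives a formal *constraint* $\sigma^e=-1$ on the variables of this line. Different lines have disjoint variables. So by Lemma 1, the sum of any $j\le k_0$ distinct constraints contains at least $10j$ variables.

Let $k=4tD\le k_0$. Call a set $U$ of at most $k$ variables *derivable* if it is the sum of $j\le k_0$ distinct constraints. Then $j\le k/10$. This representation is unique, since two different ones would give a nonempty family of at most $k/5$ constraints with empty sum. Put $\mathcal G\sigma^U=(-1)^j$ for derivable $U$, and $\mathcal G\sigma^U=0$ for the other sets of size at most $k$.

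If $U,U'$ are derivable and $|U+U'|\le k$, then $U+U'$ is derivable and

$$\mathcal G\sigma^{U+U'}=\mathcal G\sigma^U\cdot\mathcal G\sigma^{U'}. \tag{4.1}$$

Hence "$U+U'$ is derivable" is an equivalence relation on the sets of size at most $k/2$. By (4.1), the matrix $(\mathcal G\sigma^{U+U'})$ is block diagonal, and its blocks are positive semidefinite of rank one. So $\mathcal G$ is nonnegative on squares of polynomials of degree at most $k/2$.

Take $Z$ from Lemma 4 and an independent uniform $\xi\in\{\pm1\}^n$. Define the following functions of $\sigma$:

$$\iota_\alpha=\mathbf 1_Z(\alpha)\prod_{j=1}^t\frac{1+\sigma_{\ell_j(\alpha),\alpha}}2\in\{0,1\},\qquad x_\alpha=y_\alpha\big(\iota_\alpha+(1-\iota_\alpha)\xi_\alpha\big)\in\{\pm1\}.$$

Let $\tilde{\mathbb E}_yq=\mathbb E_{Z,\xi}\,\mathcal G\,q(x)$. Each $x_\alpha$ has degree at most $t$ in $\sigma$, so the first property holds. Averaging over $\xi$ gives

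$$\tilde{\mathbb E}_yx^S=y^S\,\mathbb E_Z\,\mathcal G\iota^S. \tag{4.2}$$

A nonempty derivable set has at least ten variables on some line. Thus $\mathcal G\iota_\alpha=2^{-t}\mathbf 1_Z(\alpha)$, and the third property follows.

For the second property, we must show that (4.2) has mean zero when $0<|S|\le4D$. If $S$ is not closed, then $\mathbb Ey^S=0$. Let $S$ be closed. There are two cases.

If some line meets $S$ in a short check $e$, then $\iota^S$ contains the factors $(1+\sigma_{\ell,\alpha})/2$ for all $\alpha\in e$. Its monomials therefore come in pairs $\sigma^U,\sigma^{U+e}$ with equal coefficients. By (4.1), $\mathcal G\sigma^{U+e}=-\mathcal G\sigma^U$. Hence $\mathcal G\iota^S=0$.

Otherwise, $S$ is a core. Then $S\not\subseteq Z$, and $\iota^S=0$. □

## 5 From squares to arbitrary semidefinite descriptions

For a matrix-valued function $A$ on $\{\pm1\}^n$, put $\|A\|_q=(\mathbb E|A(x)|_{\rm F}^q)^{1/q}$. Let $T_\tau$ be the noise operator, $T_\tau x^S=e^{-\tau|S|}x^S$. Equivalently, $T_\tau A(x)=\mathbb E_\xi A(x\circ\xi)$, where the signs $\xi_i$ are independent with mean $e^{-\tau}$.

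**Lemma 5** *Let $A(x)\succeq0$ be matrices of order $s\ge2$ with $\operatorname{tr}A(x)\le1$, and let $0<\epsilon<1/2$. If $D\ge C\ln^4(s/\epsilon)$, then there is a sum $\Sigma$ of squares of symmetric matrix polynomials of degree at most $D$ such that $\|T_1A-\Sigma\|_2\le\epsilon$.*

The second half of the proof uses the complex contraction region of Weissler [22], in the manner of [9, 16].

*Proof* Let $L\ge2$ be an integer, $h=1/(4L)$ and $\theta=1/(4L^2)$. For a symmetric matrix function $V$, let

$$\mathcal E(V)=\sum_S|S|\,|\hat V(S)|_{\rm F}^2=\tfrac14\sum_i\|V-V^{i}\|_2^2,$$

where $V^i$ is obtained by flipping the $i$th argument.

Suppose that $\mu=\mathbb E\operatorname{tr}A>se^{-L}$. For $\tau>0$, all matrices $A_\tau(x)=T_\tau A(x)$ have the same range, and we take logarithms on this range. By convexity, the entropy $\mathcal H(\tau)=\mathbb E\operatorname{tr}(A_\tau\ln A_\tau)$ satisfies $-\mu L\le\mu\ln(\mu/s)\le\mathcal H(\tau)\le0$. Further,

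$$-\mathcal H'(\tau)=\tfrac14\sum_i\mathbb E\operatorname{tr}\big[(A_\tau-A_\tau^i)(\ln A_\tau-\ln A_\tau^i)\big]\ge4\,\mathcal E\big(A_\tau^{1/2}\big).$$

The last step follows from $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$, after expanding the trace in the eigenbases of the two matrices. So for some $\tau\in(0,h]$, the function $V=A_\tau^{1/2}$ satisfies $\mathcal E(V)\le\mu L^2$. Write

$$T_{\tau+\theta}A=(T_\theta V)^2+A'.$$

The matrix $A'=T_\theta(V^2)-(T_\theta V)^2$ is a variance, so $A'\succeq0$. Moreover, $\operatorname{tr}A'\le1$ and $\mathbb E\operatorname{tr}A'\le2\theta\mathcal E(V)\le\mu/2$.

Repeat this step with $A'$ in place of $A$, until the mean trace is at most $se^{-L}$. We need at most $2L$ steps, each of which uses time at most $1/(2L)$. Hence

$$T_1A=\sum_{i}T_{\tau_i}\big[(T_\theta V_i)^2\big]+A'', \tag{5.1}$$

where the sum has at most $2L$ terms, $\tau_i\ge0$, $|V_i(x)|_{\rm F}\le1$, and $\|A''\|_2^2\le se^{-L}$.

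Let us approximate $T_\theta V$ by a polynomial in the norm $\|\cdot\|_4$. For complex $w$, let $N_w$ multiply $x^S$ by $w^{|S|}$. We claim that $N_w$ is a contraction in this norm if

$$|1-w^2|\le2(1-|w|^2). \tag{5.2}$$

It suffices to check one variable. For vectors $a,b$ in a complex Hilbert space and $\varrho=\langle b,a\rangle$, we have

$$\tfrac12\big(|a+wb|^4+|a-wb|^4\big)=(|a|^2+|w|^2|b|^2)^2+4(\operatorname{Re}w\varrho)^2.$$

By (5.2),

$$4(\operatorname{Re}w\varrho)^2-4(\operatorname{Re}\varrho)^2=2(|w|^2-1)|\varrho|^2+2\operatorname{Re}\big((w^2-1)\varrho^2\big)\le2(1-|w|^2)|a|^2|b|^2.$$

So the above mean does not exceed its value at $w=1$, and the claim follows.

For $|\zeta|<1$, put

$$\nu=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2/3},\qquad w(\zeta)=\frac{1-\nu}{1+\nu}.$$

Then $|\nu|\le2\operatorname{Re}\nu$, which is exactly (5.2). Expand $N_{w(\zeta)}V=\sum_k\zeta^kV^{(k)}$. The functions $V^{(k)}$ are real and symmetric. Since $w(0)=0$, we have $\deg V^{(k)}\le k$. By Cauchy's estimate, $\|V^{(k)}\|_4\le1$.

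The equation $w(\zeta_0)=e^{-\theta}$ means $\nu=\tanh(\theta/2)\ge\theta/3$. Hence $0<\zeta_0\le1-1/(42L^3)$. If $D\ge CL^4$, the polynomial $U=\sum_{k\le D}\zeta_0^kV^{(k)}$ satisfies $\|T_\theta V-U\|_4\le e^{-L}$. Consequently, $\|(T_\theta V)^2-U^2\|_2\le3e^{-L}$.

Replace each $T_\theta V_i$ in (5.1) by the corresponding polynomial $U_i$, and drop $A''$. The function $T_{\tau_i}(U_i^2)$ is an average of the squares $U_i(x\circ\xi)^2$, so the result is a sum of squares. The error is at most $6Le^{-L}+\sqrt s\,e^{-L/2}$. This does not exceed $\epsilon$ for a suitable $L=O(\ln(s/\epsilon))$. □

The next lemma is the factorization theorem of [10], with a rescaling in the spirit of [6].

**Lemma 6** *Let $K'$ have a semidefinite description of size $s$, and let $z_1,\dots,z_k\in K'$. There are matrices $A_i\succeq0$ of order $s+1$ with $\operatorname{tr}A_i\le s+1$ and with the following property. For every affine function $l\ge0$ on $K'$, there is $B\succeq0$ such that*

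$$l(z_i)=\langle A_i,B\rangle\ \text{ for all } i,\qquad\operatorname{tr}B\le\max_il(z_i).$$

*Proof* Choose feasible preimages $w_i$ of the points $z_i$. Restrict $\mathcal L$ to their affine hull, and restrict all matrices to the sum of the ranges of the $\mathcal L(w_i)$. Let $\bar w$ maximize $\det\mathcal L$ on the convex hull of the $w_i$. After a congruence, $\mathcal L(\bar w)=I$, and the optimality of $\bar w$ gives $\operatorname{tr}\mathcal L(w_i)\le s$.

The point $\bar w$ is strictly feasible. By duality, the function $l$, regarded as a function of $w$, equals $\langle\mathcal L(w),B_0\rangle+b$ with $B_0\succeq0$ and $b\ge0$. Its value at $\bar w$ is $\operatorname{tr}B_0+b$. Take $A_i=\operatorname{diag}(\mathcal L(w_i),1)$ and $B=\operatorname{diag}(B_0,b)$, padded with zeros if necessary. □

**Theorem 3** *Let $K$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$, $n\ge2$. Let a random sign vector $y$ and functionals $\tilde{\mathbb E}_y$ have the three properties in Theorem 2, for some $D$ and $\rho>0$. Suppose that $K\subseteq K'\subseteq\lambda K$, where $K'$ has a semidefinite description of size $s$, and that $D\ge C\ln^4(ns)$. Then*

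$$\lambda\ge\frac{\rho\,\mathbb E\|y\|}{6\,\mathbb E\|x\|}.$$

*Proof* Choose $\omega_y$ such that $\langle\omega_y,y\rangle=\|y\|$ and $|\langle\omega_y,z\rangle|\le\|z\|$ for all $z$. The function $\lambda-\langle\omega_y,z\rangle$ is nonnegative on $K'$ and is at most $2\lambda$ on $K$. Apply Lemma 6 to the points $x/\|x\|$, $x\in\{\pm1\}^n$. With $\Gamma=\max_x\|x\|$, we get

$$\lambda\|x\|-\langle\omega_y,x\rangle=(s+1)\Gamma\,\langle A(x),B_y\rangle, \tag{5.3}$$

where $A(x),B_y\succeq0$, $\operatorname{tr}A(x)\le1$ and $\operatorname{tr}B_y\le2\lambda$. By convexity, every coordinate vector has norm at most $\mathbb E\|x\|$. Hence $\Gamma\le n\,\mathbb E\|x\|$.

Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $2D$. Apply $\tilde{\mathbb E}_y\Pi T_1$ to (5.3), and average over $y$. By the second and third properties, the left-hand side becomes

$$\lambda\,\mathbb E\|x\|-e^{-1}\rho\,\mathbb E\|y\|.$$

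For the right-hand side, use Lemma 5 with $\epsilon=1/(2n(s+1))$. It gives $\Pi T_1A=\Sigma+\Delta$, where $\deg\Delta\le2D$ and $\|\Delta\|_2\le\epsilon$. By the first property, $\tilde{\mathbb E}_y\Sigma\succeq0$. The same property gives the Cauchy–Schwarz inequality for $\tilde{\mathbb E}_y$. Therefore, by the second property,

$$\mathbb E_y|\tilde{\mathbb E}_y\Delta|_{\rm F}^2\le\mathbb E_y\tilde{\mathbb E}_y|\Delta|_{\rm F}^2=\|\Delta\|_2^2\le\epsilon^2.$$

Thus the right-hand side is at least $-2\lambda(s+1)\Gamma\epsilon\ge-\lambda\,\mathbb E\|x\|$. It remains to note that $2e<6$. □

## 6 Main result and consequences for tensor methods

**Theorem 4** *Let $d=2\cdot18^{400}$. There is $\gamma>0$ such that, for every sufficiently large $n$, there is a positive definite convex form $F$ of degree $d$ on $\mathbb R^n$, with rational coefficients of bit length $O(\ln n)$, that has the following property. If*

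$$\{F\le1\}\subseteq K'\subseteq n^\gamma\{F\le1\},$$

*then $K'$ has no semidefinite description of size at most $\exp(n^\gamma)$.*

*Proof* First let $n=N^t$, and take the form (3.2). It is convex by Theorem 1. Let $K'$ lie between $\{F\le1\}$ and $\lambda\{F\le1\}$ and have a description of size $s\le\exp(N^{\kappa/5})$. Then $D\ge C\ln^4(ns)$. By Theorems 2 and 3, together with (3.6) and (3.8),

$$\lambda\ge c\,N^{1/(5400R)-3t\kappa}.$$

Recall that $R=18^t$ and $\kappa=19^{1-t}$. The inequality $3t\kappa\le1/(10800R)$ is equivalent to $(19/18)^t\ge615600\,t$. For $t=400$, the left-hand side exceeds $2\cdot10^9$ and the right-hand side is less than $3\cdot10^8$. Hence

$$\lambda\ge c\,N^{1/(10800R)}.$$

For general $n$, take the largest $N=2^m$ with $N^t\le n$, and add the term $z_i^d$ for each of the remaining variables. Setting these variables to zero does not increase the size of a description. Since $N\ge n^{1/t}/2$, any positive $\gamma<\frac1t\min\{\kappa/5,\ 1/(10800R)\}$ will do. □

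The form $F$ is a sum of squares. However, it is far from every sos-convex polynomial of moderate degree. Indeed, a level set $\{g\le1\}$ with nonempty interior of an sos-convex polynomial $g$ of degree $k$ has a description of size $n^{O(k)}$ [13]. So for $k\le n^{\gamma/2}$, it cannot lie between $\{F\le1\}$ and $n^\gamma\{F\le1\}$.

Let us return to tensor methods. Consider the objective function $f_b(z)=F(z)-\langle b,z\rangle$ and an order $p\ge d$. The $p$th derivative of $f_b$ is constant, so every regularization parameter $M\ge0$ is admissible in [17]. The auxiliary problem at the origin is

$$\Omega^*(b)=\min_z\{\Omega(z)-\langle b,z\rangle\},\qquad \Omega(z)=F(z)+\frac{pM}{(p+1)!}\|z\|_2^{p+1}, \tag{6.1}$$

where $\|z\|_2$ is the Euclidean norm. A *semidefinite relaxation* of (6.1) is a set $E\subseteq\mathbb R^n\times\mathbb R$ that has a semidefinite description, contains the epigraph of $\Omega$, and does not depend on $b$. It provides the lower estimate

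$$\Omega_E^*(b)=\inf\{\tau-\langle b,z\rangle:\ (z,\tau)\in E\}\le\Omega^*(b)\le0.$$

**Corollary 1** *Let $F$ and $\gamma$ be as in Theorem 4, and let $p\ge d$. Let $M\ge0$ be so small that $\Omega\le2$ on $\{F\le1\}$. Then for every semidefinite relaxation $E$ of size at most $\exp(n^\gamma)$, there is $b$ such that*

$$\Omega_E^*(b)<\tfrac12n^\gamma\,\Omega^*(b)<0.$$

*Proof* Put $\lambda=n^\gamma/2\ge1$, and suppose that $\Omega_E^*(b)\ge\lambda\Omega^*(b)$ for all $b$. Since $\Omega\ge F$, we have $\Omega^*(b)\ge-F_*(b)$, where $F_*$ is the conjugate function. Thus every $(z,\tau)\in E$ satisfies

$$\tau\ge\sup_b\{\langle b,z\rangle-\lambda F_*(b)\}=\lambda F(z/\lambda)=\lambda^{1-d}F(z).$$

So the set $\{z:(z,2)\in E\}$ contains $\{F\le1\}$ and is contained in $2\lambda\{F\le1\}$. This contradicts Theorem 4.

Hence $\Omega_E^*(b)<\lambda\Omega^*(b)$ for some $b$. This inequality defines an open set, since $\Omega_E^*$ is upper semicontinuous and $\Omega^*$ is continuous. So we can choose $b\ne0$, and then $\Omega^*(b)<0$. □

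In contrast, for $M=0$ and rational $b$, problem (6.1) can be solved to accuracy $\epsilon$ in time polynomial in $n$, the bit length of $b$, and $\ln\frac1\epsilon$ [21].

## 7 Discussion

For high degrees, we have answered the question of [17] on algebraic tools, within the standard model of semidefinite relaxations. The obstruction does not depend on a particular hierarchy, nor on the difficulty of finding a good formulation. For the forms (3.2), no description of size $\exp(n^\gamma)$ exists, even if an error by the factor $n^\gamma$ is allowed.

Our results have three limitations. First, the degree is enormous, and we made no attempt to reduce it. Theorem 4 says nothing about the orders that are used in practice. It would be interesting to find the smallest degree at which a dimension-free approximation factor becomes impossible.

Second, the exponent $\gamma$ is tiny. By John's theorem, a single ellipsoid always gives the factor $\sqrt n$. We do not know whether the lower bound can approach $\sqrt n$ as the degree grows.

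Third, Corollary 1 concerns relaxations whose feasible set does not depend on the linear term. It does not restrict methods that rebuild their semidefinite model along the way. Nor does it apply when the regularization is so strong that it dominates the polynomial.
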